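\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newenvironment{proofclaim}{\noindent\emph{Proof of the claim.}}{\hfill$\diamond$\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\one}{\mathbf 1}

\title{One Extra Hop Suffices: The Price of Communication in\\
Anonymous Multiagent Path Finding on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ interchangeable agents have to move through a network from one formation to another without colliding. The shortest possible duration, or makespan, $\ell^*$ of such a motion can be computed in polynomial time. Suppose now that the agents communicate over distance $d$, that both formations are connected in this sense, and that the team must stay connected all the way. How much time does this cost? With the range $d$ itself, the makespan can grow by a factor of $\Omega(\sqrt k)$, already for maximum degree three.

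Our main result is that one additional unit of range removes almost all of this cost. For every fixed $d$ and every fixed maximum degree $\Delta$, we compute in expected polynomial time a schedule of makespan $O(\ell^*\log^5k)$ that is connected at range $d+1$ in every turn. For arbitrary $d$ and $\Delta$ and any range $r\ge3d$, we achieve makespan $O(\ell^*(1+(d+\Delta)\log k/r))$, which is optimal in the worst case up to the logarithm. On graphs of bounded degree, a range of $3d\log k$ therefore makes communication cost only a constant factor. No such result holds for distinguishable agents that cannot swap positions.
\end{abstract}

\section{Introduction}

In \textsc{Multiagent Path Finding} (MAPF), agents occupy distinct vertices of a graph and must reach given targets in as few parallel turns as possible. Many applications also require the team to remain in contact while it moves~\cite{ABB17}. Fioravantes, Knop, K\v{r}i\v{s}\v{t}an, Melissinos and Opler~\cite{FKKMO26} model this by a \emph{communication range} $d$. Two agents are linked when their distance in the graph is at most $d$, and the links must connect the whole team in every turn.

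The effect of this constraint is clearest when the agents are \emph{anonymous}, so that any agent may take any target. Without communication, the optimal makespan is then found by a maximum flow computation~\cite{YL13}. With communication, the problem is W[1]-hard in the number of agents, even for range $1$ and makespan $3$. This was shown in~\cite{FKKMO26}, where a closer study of the anonymous problem is proposed as a direction for future work. Since all of the difficulty comes from communication, it is natural to ask for its price. How much longer does a connected schedule have to be than an unconstrained one, and can a short one be found efficiently?

Most known results are negative. When the links are unrelated to the movement graph, connected MAPF is PSPACE-complete~\cite{TBRAB18}. For anonymous agents, deciding whether two turns suffice is NP-hard for range $1$ in the grid~\cite{FKKRS23}, and for every larger fixed range on graphs of maximum degree three~\cite{SO26b}. The exact algorithms of~\cite{FKKMO26} are efficient when either the number of agents or the makespan is small.

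Two earlier guarantees apply to large anonymous teams, both for range $1$. Suzuki and Okumura~\cite{SO26a} achieve makespan $\operatorname{diam}(G)+k-1$ for $k$ agents on any graph $G$, but their schedule can be longer than the optimum by a factor linear in $k$. Closest to our work, Fekete, Keldenich, Kosfeld, Rieck and Scheffer~\cite{FKKRS23} come within a constant factor of the unconstrained optimum. They need the map to be a grid without obstacles, and both formations to be unions of sufficiently large squares. A version for distinguishable agents appears in~\cite{FKRSS24}. We know of no comparable bound for maps with obstacles or for thin formations.

\paragraph{Our Contributions.}
We consider $k$ anonymous agents whose initial and final formations are connected at range $d$, and we write $\ell^*$ for the optimal makespan \emph{without} any communication constraint. In the spirit of resource augmentation~\cite{ST85}, we allow a range $r\ge d$ during the motion.

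Three simple examples show what can be hoped for. If $r=d$, the makespan may have to be $\Omega(\sqrt k\,\ell^*)$ on graphs of maximum degree three (Theorem~\ref{thm:ladder}). For any $r$, it may have to be $\Omega(\Delta\ell^*/r)$ on graphs of maximum degree $\Delta$ (Theorem~\ref{thm:theta}). For distinguishable agents that cannot swap, no range guarantees that a connected schedule exists at all (Observation~\ref{obs:cycle}).

Our main result says that these are the only obstacles, up to logarithmic factors. For fixed $d$ and $\Delta$, the range $r=d+1$ always admits a schedule of makespan $O(\ell^*\log^5k)$, and one can be found in expected polynomial time (Theorem~\ref{thm:main}). Thus a single extra hop takes the worst-case price from polynomial to polylogarithmic. Apart from the degree bound, nothing is assumed about the graph or the shape of the formations. In particular, the theorem covers all grid maps with obstacles.

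With more range, we determine the price almost exactly. For all $d$, all $\Delta$ and all $r\ge3d$, we obtain makespan $O(\ell^*(1+(d+\Delta)\log k/r))$ with an absolute constant (Theorem~\ref{thm:triple}). This matches Theorem~\ref{thm:theta} up to the logarithm. On graphs of bounded degree it gives $O(\ell^*\log k)$ for $r=3d$, and $O(\ell^*)$ for $r\ge3d\log k$. As $\ell^*$ is a lower bound on every connected makespan, both theorems also yield approximation algorithms (Corollary~\ref{cor:approx}).

We take from~\cite{FKKRS23} the plan of building a connected scaffold, moving the agents along it, and dismantling it. Three further ideas replace the geometry used there. First, once the scaffold is prescribed for every turn, the remaining problem is a flow problem, so we may treat the agents as a fluid. Second, a small random sample of the unconstrained trajectories can carry all the traffic. This adapts Karger's cut sampling~\cite{Kar99}. Third, with only one extra hop there are too few agents to span both formations at once. We therefore exchange one spanning tree for the other in a constant number of parallel rounds, using only slightly more agents than one tree needs.

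\section{Preliminaries}

The graph $G=(V,E)$ is simple, undirected and connected, with maximum degree at most $\Delta$. A \emph{configuration} is a set of $k\ge2$ vertices, each holding one agent. In a \emph{turn}, every agent waits or moves along an edge. No two agents may end on the same vertex, and no two may \emph{swap}, that is, cross one edge in opposite directions. A \emph{schedule} is a sequence of turns, and its \emph{makespan} is their number.

A nonempty set $B\subseteq V$ is \emph{$r$-connected} if it becomes a connected graph when we join its vertices at distance at most $r$. It \emph{$r$-dominates} the vertices within distance $r$ of it. We add the words ``in $H$'' when distances are measured in a subgraph $H$. A schedule is $r$-connected if all its configurations are. An \emph{instance} consists of $G$, an integer $d\ge1$, and two distinct $d$-connected configurations $S$ and $T$. We denote by $\ell^*$ the minimum makespan of an arbitrary schedule from $S$ to $T$. Such a schedule can be computed in polynomial time~\cite{YL13}. We write $\log$ for the binary logarithm.

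\paragraph{Fractional Schedules.}
A \emph{state} is a function $x\colon V\to[0,1]$ with sum $k$. A vertex is \emph{full} if its value is $1$, and the indicator function of a set $X$ is $\one_X$. A \emph{step} changes a state $x$ into another state by sending a flow along the edges of $G$, subject to one rule: \emph{the total flow leaving each vertex $v$ is at most $x(v)$}. A small amount can thus travel along an arbitrarily long path in one step, provided that every vertex it leaves already holds that amount. The reverse of a step is a step.

A state is \emph{$r$-safe} if some $r$-connected set of full vertices, its \emph{backbone}, $r$-dominates all vertices of positive value. A sequence of steps is $r$-safe if all its states are.

\begin{lemma}\label{lem:round}
If $L$ steps lead $r$-safely from $\one_S$ to $\one_T$, then there is an $r$-connected schedule from $S$ to $T$ of makespan $L$. It can be computed in polynomial time from the backbones $B_0,\dots,B_L$.
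\end{lemma}
\begin{proof}
As in~\cite{YL13}, we use a time-expanded network. It has a node $(v,t)$ whenever $B_t$ $r$-dominates $v$, and an arc from $(u,t)$ to $(v,t+1)$ whenever $u=v$ or $uv\in E$. Every node has capacity $1$, and the nodes $(v,t)$ with $v\in B_t$ also have lower bound $1$. The given steps define a feasible flow of value $k$ from $S\times\{0\}$ to $T\times\{L\}$. Hence an integral one exists and can be computed~\cite{FF62}. It describes a motion of the agents, in which we replace every swap by two waits. The configuration at time $t$ contains $B_t$ and is $r$-dominated by it, so it is $r$-connected.
\end{proof}

\paragraph{Trees.}
Given $B\subseteq V$, grow a breadth-first forest from all of $B$ at once. The vertices in the tree of $b\in B$ form the \emph{cell} of $b$. The following construction is due to Mehlhorn~\cite{Meh88}.

\begin{lemma}\label{lem:voronoi}
Let $B$ be $r$-connected. There is a tree with node set $B$, rooted at any chosen node, in which every other node $b$ is joined to its parent by a path $\pi_b$ of $G$ of length at most $r$. This path lies in the cells of its two ends, and the union $F$ of all these paths is a tree.
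\end{lemma}
\begin{proof}
Call an edge $uv$ between two cells short if $\dist(u,B)+1+\dist(v,B)\le r$. On a path of length at most $r$ between two members of $B$, every edge between different cells is short. So we can connect the cells in a tree-like way by short edges. Extend each chosen edge along the forest to the roots of its two cells.
\end{proof}

We also need three standard ways of dividing a rooted tree.

\begin{lemma}\label{lem:trees}
\begin{enumerate}
\item[(a)] A tree of maximum degree $D$ with at least $M$ nodes can be partitioned into subtrees with between $M$ and $(D+1)M$ nodes. In every part except the one containing the root, each descending path has at most $M$ nodes.
\item[(b)] If the edges of a tree have weights in $(0,2]$ and total weight at least $m\ge2$, they can be partitioned into subtrees of weight between $m$ and $4m$.
\item[(c)] A tree with $e$ edges has a set of at most $e/r+1$ vertices that is $r$-connected and $r$-dominating in the tree.
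\end{enumerate}
\end{lemma}
\begin{proof}
For (a), repeatedly cut off the subtree of a lowest node that has at least $M$ remaining descendants, counting itself. For (b), repeatedly take a lowest vertex whose remaining subtree weighs at least $m$, and cut off a minimal set of its branches of total weight at least $m$. This set weighs less than $2m+2$. In both cases, merge the final remainder with the last part.

For (c), take the root if the depth is at most $r$. Otherwise, let $v$ be the $r$-th ancestor of a deepest vertex. Delete the proper descendants of $v$, solve the remaining tree, and add $v$.
\end{proof}

\paragraph{Sampling.}
Let $\Sigma$ be a sum of independent random variables with values in $[0,p]$, and let $\mu$ be its mean. We use the following Chernoff bounds~\cite{DP09}, valid for $0<\delta\le1$, $N\ge\mu$ and $t\ge6\mu$:
\[
\Pr[\Sigma\le\mu/2]\le e^{-\mu/(8p)},\qquad
\Pr[\Sigma\ge\mu+\delta N]\le e^{-\delta^2N/(3p)},\qquad
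\Pr[\Sigma\ge t]\le2^{-t/p}.
\]
The next lemma is a form of Karger's sampling theorem~\cite{Kar99} in which the cuts are easy to count.

\begin{lemma}\label{lem:sample}
Let $F_1,F_2$ be two trees, either equal or disjoint, with $n\ge2$ terminals in total. Let $\nu(s,t)\ge0$ be given for all terminals $s\in F_1$ and $t\in F_2$. Consider independent trials, each of which has a fixed weight at most $p$ and selects one such pair. Suppose that the expected total weight of the trials selecting $(s,t)$ is at least $\nu(s,t)$. Give every tree edge a capacity $w\ge64p\ln n$. For every trial, add the selected pair as an arc whose capacity is twice the weight of the trial. With probability at least $1-n^{-2}$, this network has a flow with supplies $\sum_t\nu(s,t)$ and demands $\sum_s\nu(s,t)$.
\end{lemma}
\begin{proof}
For a node set $Z$, let $\nu_Z$ be the sum of $\nu$ over the pairs leaving $Z$. By the max-flow min-cut theorem, it suffices that the capacity leaving every $Z$ is at least $\nu_Z$. Suppose that $j$ tree edges leave $Z$. The condition holds if $\nu_Z\le jw$. It also holds if $j=0$, since then all pairs or none leave $Z$. Otherwise it fails with probability at most $e^{-jw/(8p)}\le n^{-8j}$.

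This bad event depends only on the terminals in $Z$. The sets of terminals below single edges form a laminar family with at most $2n$ members. So there are at most $4(2n)^j$ events for each $j$, and $\sum_{j\ge1}4(2n)^jn^{-8j}\le n^{-2}$.
\end{proof}

\paragraph{Few Agents.}
A small team can contract and travel as one body. The second half of the next proof is the basic procedure of~\cite{SO26a}.

\begin{lemma}\label{lem:few}
A $d$-connected schedule of makespan at most $\ell^*+3kd$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Choose $s\in S$ and $t\in T$ at distance at most $\ell^*$. Take the tree $F$ of Lemma~\ref{lem:voronoi} for $S$, root it at $s$, and let $f$ be its parent map, with $f(s)=s$. In each turn, process the agents by increasing depth, and move each to its parent if that vertex is free by then. A configuration $X$ becomes one that contains $f(X)$ and otherwise only neighbors of $f(X)$. Since $f$ does not increase distances in $F$, the configuration stays $d$-connected in $F$. By induction, after $i$ turns every component of the occupied subgraph of $F$ meets $f^i(S)$. So after $kd$ turns the configuration is $1$-connected and contains $s$. In the same way, $T$ can be turned into a $1$-connected configuration $Y\ni t$.

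Let $X$ be $1$-connected, let $v\notin X$ be adjacent to $X$, and let $K\subsetneq X$ be such that $K\cup\{v\}$ is $1$-connected. Extend a spanning tree of $K\cup\{v\}$ to one of $X\cup\{v\}$. It has a leaf $u\notin K\cup\{v\}$. Shifting the agents along the tree path from $u$ to $v$ replaces $u$ by $v$ in one turn and keeps the configuration $1$-connected. With $K=\emptyset$, we reach $t$ in at most $\ell^*$ such turns. Letting $K$ grow from $\{t\}$ inside $Y$, we then reach $Y$ in fewer than $k$ turns.
\end{proof}

\section{The Price Can Be Very High}

This section shows that extra range, bounded degree and anonymity are all needed for our main result. The first bound is an anonymous counterpart of the $\Omega(\sqrt k)$ bound for distinguishable agents in~\cite{FKRSS24}.

\begin{theorem}\label{thm:ladder}
For all $d\ge1$ and $k\ge2$, there is an instance of maximum degree at most three with $\ell^*=2$ in which every $d$-connected schedule has makespan at least $\sqrt k/2$.
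\end{theorem}
\begin{proof}
Take two paths whose vertices have coordinates $0,\dots,(k-1)d$. At every multiple of $d$, join them by a path of length two, whose midpoint gets the same coordinate. Let $S$ and $T$ be the ends of these $k$ rungs on the two sides. Then $\ell^*=2$.

Consider a $d$-connected schedule of makespan $L$, and sort the agents by coordinate in some turn. The $k-1$ gaps are at most $d$ each, and their sum is at least $(k-1)d-2L$. So at most $2L$ gaps are smaller than $d$. An agent on a midpoint can be linked only to agents whose coordinate differs from its own by less than $d$, so it is next to such a gap. Hence at most $4L$ agents are on midpoints in any turn. Every agent must visit a midpoint, which gives $4L^2\ge k$.
\end{proof}

\begin{theorem}\label{thm:theta}
For all $r\ge d\ge1$ and $\Delta\ge2$, there is an instance of maximum degree $\Delta$ in which every $r$-connected schedule has makespan at least $\Delta\ell^*/(8r+4)$.
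\end{theorem}
\begin{proof}
Join two vertices $u$ and $v$ by $\Delta$ internally disjoint paths of length $2r+2$. Let $S$ and $T$ be the closed neighborhoods of $u$ and $v$. Then $\ell^*\le2r+1$. If no agent ever enters or leaves the interior of one of the paths, then its only agent crosses the midpoint at distance more than $r$ from all others. An $r$-connected schedule therefore has at least $\Delta$ moves into or out of $u$ and $v$, and at most four of them fit in one turn.
\end{proof}

\begin{observation}\label{obs:cycle}
On a cycle of length $2r+3$, two adjacent distinguishable agents can exchange their positions, but not by an $r$-connected schedule.
\end{observation}

Indeed, one agent can walk around the cycle. In any solution, the clockwise distance from one agent to the other must grow from $1$ to $2r+2$ by at most $2$ per turn. So it takes the value $r+1$ or $r+2$.

\section{Efficient Algorithms}

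We now give the two algorithms. Both construct a safe sequence of steps and then apply Lemma~\ref{lem:round}. Both begin by computing an optimal unconstrained schedule, and the trees $F_S$ and $F_T$ that Lemma~\ref{lem:voronoi} gives for $S$ and $T$. We delete everything outside these trees and the trajectories, so that $|V|\le k(2d+\ell^*+1)$.

\subsection{One Extra Hop}

The extra hop lets us space the agents a little further apart, which frees a small constant fraction of them. Spread thinly around the backbone, these spare agents let flow pass along it. They also suffice to fill a sparse sample of the trajectories, and with that sample we can redistribute the agents over any fixed backbone. Repeating this, we can slowly enlarge or shrink a backbone, as long as there are enough agents nearby to pay for it. It then remains to find a short sequence of such affordable backbones that leads from $S$ to $T$.

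\begin{theorem}\label{thm:main}
Fix $d$ and $\Delta$. Every instance with range $d$ and maximum degree at most $\Delta$ has a $(d+1)$-connected schedule of makespan $O((\ell^*+\log k)\log^4k)$, which is $O(\ell^*\log^5k)$. It can be computed in expected polynomial time.
\end{theorem}

\begin{proof}
Let $r=d+1$, and let ``safe'' mean $r$-safe. Put $\ell=\ell^*+\lceil c_0\log k\rceil$. All constants may depend on $d$ and $\Delta$. The large constant $c_0$ is chosen last, and no bound stated in terms of $\ell$ depends on it. By Lemma~\ref{lem:few}, we may assume that $k\ge c_0\ell\log^3k$. In particular, $k$ is large and $|V|=O(k^2)$.

We write $N(B)$ for the set of vertices within distance $d$ of $B$. If $B$ is $r$-connected, then $N(B)$ induces a connected subgraph.

\paragraph{Freeing some agents.}
Consider the rooted tree on $S$ from Lemma~\ref{lem:voronoi}. Let $Z$ be a maximal set of non-root nodes whose pairwise distances in $F_S$ exceed $2d^2$. For all $z\in Z$ in parallel, the agents that are $j$ levels below $z$ move one at a time, for $j=d-1,\dots,0$. The agent from $b$ walks $d-j$ edges along $\pi_b$. As soon as an agent is about to enter an occupied vertex, it stays and is declared \emph{spare}, and all movement for $z$ ends. This happens at the latest when the agent from $z$ approaches its parent. The agents concerned and their children lie within distance $d^2$ of $z$ in $F_S$, so different members of $Z$ do not interfere. The process takes $O(1)$ turns.

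Regard a spare agent as standing on the vertex it was about to enter. If an agent has not moved, its children are within distance $d$ of it. If an agent on level $j$ has moved, each of its children has already walked $d-j-1$ edges, so their distance is at most $d-(d-j-1)+(d-j)=r$. Thus all configurations are $r$-connected.

Call the last configuration $X$, and let $B_S\subseteq X$ be the positions of the agents that are not spare. By the above, $B_S$ is $r$-connected. Every spare agent is adjacent to $B_S$, and $V(F_S)\subseteq N(B_S)$. As $Z$ is maximal, there is a constant $\rho$ such that every vertex of $N(B_S)$ is within distance $\rho$ of a spare agent in $G[N(B_S)]$. We obtain $Y$ and $B_T$ from $T$ in the same way. There is an unconstrained schedule from $X$ to $Y$ of makespan $\ell^*+O(1)\le\ell-2$.

\paragraph{Transports.}
Let $\mu$ and $\nu$ be nonnegative functions on $V$. A \emph{transport of cost $L$} from $\mu$ to $\nu$ is a family of weighted walks of length at most $L$. The walks starting at $v$ weigh $\mu(v)$ in total, those ending at $v$ weigh $\nu(v)$, and those visiting $v$ weigh at most $L$. We say that $\mu$ \emph{supplies} $\nu$ at cost $L$ if there is such a transport from some $\mu'\le\mu$ to $\nu$. Costs add up under sums and under composition. A sequence of $t$ steps gives a transport of cost $t+1$.

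Every ball of radius $\rho$ has $O(1)$ vertices. So there is a constant $\varepsilon\in(0,1]$ such that the spare agents can give $3\varepsilon$ to each vertex of $B_S$, and likewise for $B_T$. Hence
\begin{equation}\label{eq:slack}
\one_X\text{ supplies }(1+3\varepsilon)\bigl((1-\alpha)\one_{B_S}+\alpha\one_{B_T}\bigr)\text{ at cost }O(\ell)\quad\text{for every }\alpha\in[0,1].
\end{equation}
A set $C$ is \emph{affordable} if $\one_X$ supplies $(1+\varepsilon)\one_C$ at cost $O(\ell\log^2k)$. A state is \emph{near} if a transport of cost $O(\ell\log^2k)$ joins it to $\one_X$. Every state below is compared with $\one_X$ through a bounded number of transports, so the hidden constants do not accumulate.

\paragraph{Pieces, blocks and regions.}
Apply Lemma~\ref{lem:voronoi} to $B_S$ and to $B_T$. We call the resulting trees on these sets \emph{red} and \emph{blue}. Their degrees are $O(1)$. Let $q=\lceil10/\varepsilon\rceil$. Using Lemma~\ref{lem:trees}(a), divide the red tree into \emph{pieces} with $M=q\ell$, and the blue tree into \emph{blocks} with $M=q^2\ell$. In every piece $P$, fix a subtree of $\ell$ nodes that contains the top node $z_P$, and call it the \emph{base} of $P$.

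The \emph{region} $R_P$ is the intersection of $N(B_S)$ with the cells of the nodes of $P$. The regions are disjoint, connected and of size $O(\ell)$, and they cover $X$. Order each region so that all prefixes are connected and the vertices in the cells of the base come first. These first vertices form the \emph{entrance} of the region. There are at least $\ell$ of them, all within distance $d$ of the base. Regions will store the agents that the current backbone does not need.

\paragraph{Frames.}
A \emph{frame} is a pair $(U,B)$ with $B\subseteq U$ and $|U|\ge2$, such that $B$ is $r$-connected and $d$-dominates $U$, both in $G[U]$. We use three facts.
\begin{itemize}
\item If $B$ is $r$-connected, then $(N(B),B)$ is a frame.
\item If $(U,B)$ is a frame and $U'\supseteq U$ induces a connected subgraph, then $(U',B\cup(U'\setminus U))$ is a frame. Indeed, every neighbor of $U$ is within distance $d+1=r$ of $B$.
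\item If all neighbors of $v\in B$ in $U$ belong to $B$, then $(U,B\setminus\{v\})$ is a frame. Indeed, every path to $v$ passes through one of these neighbors, and they are pairwise within distance $2\le r$.
\end{itemize}
By the last fact, we can shrink $B$ until the frame is \emph{lean}, meaning that every vertex of $B$ has a neighbor in $U\setminus B$.

A state \emph{rests on} $(U,B)$ \emph{at level} $\eta$ if it equals $1$ on $B$, is at least $\eta$ on $U$, and every other vertex of positive value is joined to $U$ by a path whose inner vertices are full. Such a state is safe. Its backbone consists of $B$ and the full vertices outside $U$.

A \emph{job} is a sequence of distinct vertices whose prefixes all induce connected subgraphs.

\begin{claim}\label{cl:pump}
Let $x$ rest on a lean frame $(U,B)$ at level $\eta$. Consider a family of jobs with every vertex in at most $\lambda$ of them, and put $\kappa=\eta/(2(\Delta+1)\lambda)$. Suppose that every job starts with $h$ vertices of $U$, and contains at most $a\le\kappa h$ vertices that are outside $U$ and not full. Then $O(a/\kappa)$ safe steps make all job vertices outside $U$ full. The only other change is that the vertices of $U\setminus B$ lose at most $\eta/2$ each.
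\end{claim}
\begin{proofclaim}
In every step, each unfinished job sends $\kappa$ to its first vertex outside $U$ that is not full. We reduce the amounts if that vertex would overflow. The amount is drawn equally from the first $h$ vertices of the job, where a vertex of $B$ passes its share to a fixed neighbor in $U\setminus B$. A vertex pays for at most $\Delta+1$ vertices, each in at most $\lambda$ jobs. So it loses at most $(\Delta+1)\lambda a/h\le\eta/2$ in total.

Route the flow of a job along a spanning tree of its current prefix and the paying neighbors. A vertex is used by at most $(\Delta+1)\lambda$ jobs, so its outflow is at most $\eta/2$. Every vertex with outflow is full or lies in $U$, so the step is legal. All states rest on $(U,B)$ at level $\eta/2$.
\end{proofclaim}

A state resting on $(U,B)$ is \emph{settled} if two further conditions hold. Outside $U$, it is positive only in regions whose entrance lies in $U$. Moreover, its values on each set $R_P\setminus U$, read in order, have the form $1,\dots,1,f,0,\dots,0$ with $f\in[0,1]$. To \emph{pack} a state is to rearrange its mass within each $R_P\setminus U$ into this form. Packing is a transport of cost $O(\ell)$.

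\begin{claim}\label{cl:redistribute}
Let $x$ and $y$ be near states that are settled on the same frame $(U,B)$ at a constant level $\eta>0$. Then $O(\ell\log^3k)$ safe steps lead from $x$ to $y$.
\end{claim}
\begin{proofclaim}
We first remove the regions from the picture. Make the frame lean. Take a large constant number of equally spaced convex combinations of $x$ and $y$, and pack each. These states are near and settled. In two consecutive ones, the masses on any $R_P\setminus U$ differ by an arbitrarily small constant fraction of $\ell$. It suffices to connect two such states.

For each region that either state uses outside $U$, take as a job its order up to the last vertex so used. Apply Claim~\ref{cl:pump} to both states, with $h=\ell$ and $\lambda=1$, and add the filled vertices to $U$ and to $B$. After renaming, and with half the level, $x$ and $y$ are near states that rest on a common frame $(U,B)$ and vanish outside $U$. We make this frame lean again. Note that $|U|\ge k$.

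Take a transport of cost $L=\Theta(\ell\log^2k)$ from $x$ to $y$, and shorten its walks to paths. Let $p=c_1L$ for a large constant $c_1$, and let $w=\lceil64p\ln|U|\rceil$. Draw $\lceil k/p\rceil$ of the paths independently, with probabilities proportional to their weights. Divide a spanning tree $F$ of $G[U]$ into groups by Lemma~\ref{lem:trees}(a) with $M=w$.

In expectation, $O(w/p)=O(\log k)$ drawn paths start in a given group, and at most $2L/p\le1$ visit a given vertex. With probability $1-O(k^{-2})$, all these numbers are therefore $O(\log k)$, with a constant independent of $c_1$. By Lemma~\ref{lem:sample}, with the same probability there is a flow from $x$ to $y$ that sends at most $w$ along each edge of $F$ and at most $2p$ along each drawn path.

For each drawn path, form a job from the group in which it starts, followed by the path. These jobs have $\lambda=O(\log k)$, $h=w$ and $a=L$. So Claim~\ref{cl:pump} applies once $c_1$ is large enough. In $O(L\log k)$ steps it turns $x$ into a state $x'$, and $y$ into a state $y'$. Both rest at level $\eta/2$ on the frame enlarged by the drawn paths, and both vanish outside it.

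Add the reversed flows from $x$ to $x'$, the flow from $x$ to $y$, and the flows from $y$ to $y'$. The sum leads from $x'$ to $y'$ inside the enlarged frame, and its outflow at every vertex is $O(L\log k)$. Send it in $O(L\log k)$ equal steps with outflows at most $\eta/2$. The intermediate states are convex combinations of $x'$ and $y'$, so the steps are legal and safe.
\end{proofclaim}

\paragraph{Changing the backbone.}
From now on, $\eta$ is a constant that is small in terms of $\varepsilon$, $\rho$, $d$ and $\Delta$. For an $r$-connected set $C$, a \emph{$C$-state} is a near state that is settled on $(N(C),C)$ at level $\eta$.

A \emph{strand} is a sequence of at least $\ell$ and at most $O(\ell)$ distinct vertices, each after the first within distance $r$ of an earlier one. We say that $C'$ \emph{extends} $C$ if $C'$ is the union of $C$ and a family of strands, where the first $\ell$ vertices of each strand lie in $C$, and every vertex lies in $O(\log k)$ strands.

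\begin{claim}\label{cl:extend}
Let $C$ be an $r$-connected set that contains $B_T$ or contains the bases of all pieces. Let $C'$ be affordable and extend $C$. Then $C$-states and $C'$-states exist, and $O(\ell\log^4k)$ safe steps lead from any $C$-state to any $C'$-state.
\end{claim}
\begin{proofclaim}
Let $s=\lfloor c_2\ell/\log k\rfloor\ge1$ for a small constant $c_2$. Let $C_t$ consist of $C$ and the first $\ell+ts$ vertices of every strand. These sets are $r$-connected, $C_0=C$, and $C_t=C'$ for some $t=O(\log k)$. Put $U_t=N(C_t)$, $D_0=\emptyset$ and $D_t=U_t\setminus U_{t-1}$ for $t\ge1$. Each strand contributes $O(s)$ vertices to $D_t$.

We first construct a $C_t$-state $x_t$ in which $D_t$ is full. Let $z$ be $1$ on $C_t\cup D_t$, $\eta$ on the rest of $U_t$, and $0$ elsewhere. Let every vertex of $C_t$ pay for itself, and pay $\eta$ to each vertex within distance $d$. Let the first $\ell$ vertices of every strand share the cost of its part of $D_t$. Each vertex of $C_t$ then pays $1+O(\eta)+O(c_2)\le1+\varepsilon$, and these payments form a transport of cost $O(\ell)$. As $C_t\subseteq C'$ is affordable, $\one_X$ supplies $z$ at cost $O(\ell\log^2k)$.

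Take the walks of this supply. Let $u$ be $\one_X$, minus the weight of the walks starting at each vertex, plus the weight of those ending there. Lower the weights so that their sum is minimum subject to $u\ge z$. If a walk of positive weight ends at $v$, then $u(v)=z(v)$, since otherwise we could lower that weight. Hence $z\le u\le\max(z,\one_X)$, and $u$ is a near state.

If $C$ contains the bases of all pieces, then all entrances lie in $U_t$, and packing $u$ gives $x_t$. If $C\supseteq B_T$, we argue with $\one_Y$ in place of $\one_X$, which adds $O(\ell)$ to the cost. Since $Y\subseteq N(B_T)$, the resulting state vanishes outside $U_t$ and serves as $x_t$.

To go from $x_{t-1}$ to $x_t$, shrink $C_{t-1}$ to a set $B$ such that $(U_{t-1},B)$ is lean. For every strand, form a job that lists the vertices within distance $d$ of its old prefix, followed by the further ones within distance $d$ of its new prefix. Claim~\ref{cl:pump} applies with $h=\ell$, $\lambda=O(\log k)$ and $a=O(s)$, and it fills $D_t$ in $O(\ell)$ steps. The resulting state and $x_t$ are both near and settled on $(U_t,B\cup D_t)$ at level $\eta/2$. So Claim~\ref{cl:redistribute} joins them. That claim also joins the given $C$-state to $x_0$, and the last $x_t$ to the given $C'$-state.
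\end{proofclaim}

\paragraph{Exchanging the red tree for the blue tree.}
Every red node has a trajectory in the unconstrained schedule from $X$ to $Y$. If this trajectory ends on a spare agent, we prolong it by one edge to a blue node. Symmetrically, every blue node has a trajectory leading back to a red node. These trajectories have at most $\ell$ vertices each. Every vertex lies on $O(\ell)$ of them and is the far end of $O(1)$ of them. We make the following choices, the random ones independently.
\begin{itemize}
\item The \emph{bridge} of a piece $P$ is the trajectory of a uniformly random node of its base. Let $Q(P)$ be the block in which it ends.
\item The \emph{link} of a non-root piece $P$ is the red path from the parent of $z_P$ to the top node of the parent piece.
\item The \emph{bridge} of a block $Q$ is the trajectory of a uniformly random node of $Q$. The \emph{base} of $Q$ is a subtree of $\ell$ nodes of $Q$ that contains this node. The \emph{tether} of $Q$ is the red path from the other end of the bridge to the top node of the piece containing that end.
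\item Among the pieces $P$ with $Q(P)=Q$, if there are any, one of minimum depth in the tree of pieces is the \emph{leader} of $Q$.
\item Every block $Q$ receives a uniformly random time $\theta(Q)\in\{1,\dots,q\}$.
\end{itemize}
Links and tethers are sets of red nodes. Each has at most $q\ell$ nodes or lies in the root piece. Let $A$ be the union of the root piece, all bases, bridges and tethers, and the links of all leaders. For $0\le j\le i\le q$, define
\[
C_{i,j}=A\;\cup\bigcup_{\theta(Q)\le i}Q\;\cup\bigcup_{\theta(Q(P))>j}\operatorname{link}(P).
\]
Thus a piece that is not a leader gives up its link once its block has been built. Consider the chain
\begin{equation}\label{eq:chain}
B_S\subseteq B_S\cup A\supseteq C_{0,0}\subseteq C_{1,0}\supseteq C_{1,1}\subseteq C_{2,1}\supseteq\dots\subseteq C_{q,q-1}\supseteq C_{q,q}\supseteq B_T.
\end{equation}

\begin{claim}\label{cl:exchange}
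With probability $1-O(1/k)$, every inclusion in~\eqref{eq:chain} satisfies the hypotheses of Claim~\ref{cl:extend}.
\end{claim}
\begin{proofclaim}
Every set in the chain contains $B_T$ or the bases of all pieces. A given trajectory becomes a bridge with probability at most $1/\ell$. So in expectation $O(1)$ bridges visit a given vertex, or end in a given piece or block. With probability $1-O(1/k)$, all these numbers are $O(\log k)$. Fix such bridges.

\emph{Connectivity.} We show by induction on the depth of $P$ that $z_P$ is connected to the root piece within $C_{i,j}$, at range $r$. If the link of $P$ is present, it leads to the top node of a piece of smaller depth. Otherwise $\theta(Q(P))\le j\le i$, so the block $Q(P)$ is present. Through two bases, two bridges and this block, $z_P$ is connected to the top node of the leader of $Q(P)$. The leader is no deeper than $P$, and it is the root piece or has its link in $A$. This completes the induction. Every base, bridge, link, tether and block of $C_{i,j}$ is attached to some $z_P$. So $C_{i,j}$ is $r$-connected, and so is $B_S\cup A$.

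\emph{Extensions.} We list the strands, omitting repeated vertices.
\begin{itemize}
\item For $B_S\subseteq B_S\cup A$, take each piece followed by its bridge. Also take, for each block, the piece in which its bridge ends, then that bridge, then the base of the block.
\item For $C_{0,0}\subseteq B_S\cup A$, take each piece, starting with its base.
\item For $C_{i-1,i-1}\subseteq C_{i,i-1}$, take each block of time $i$, starting with its base.
\item For $C_{i,i}\subseteq C_{i,i-1}$, take the base of each piece $P$, followed by the links of $C_{i,i-1}$ that lie in $P$. All of these contain $z_P$.
\item For $B_T\subseteq C_{q,q}=A\cup B_T$, take each block followed by its bridge. Also take, for each piece $P$, the block $Q(P)$, the bridge and base of $P$, and the tethers and leaders' links that lie in $P$. For the root piece, take all of $P$ after the bridge.
\end{itemize}
In each case, every vertex lies in $O(\log k)$ strands.

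\emph{Affordability.} Every set in the chain is contained in $B_S\cup A$ or in some $C_{i,i-1}$. Consider $C_{i,i-1}$. The root piece and the present blocks pay for themselves. Every piece pays for its base and bridge, and for its link if $\theta(Q(P))\ge i$. Every block pays for its base, bridge and tether, and for the link of its leader. We pay for each vertex only once, with the root piece taking precedence, and the nodes of a piece or block share its bill equally.

A node of a non-root piece $P$ then pays at most $2/q$, plus at most $1$ if $\theta(Q(P))\ge i$. A node of a block $Q$ pays at most $(2\ell+2q\ell)/(q^2\ell)\le4/q$, plus $1$ if $\theta(Q)\le i$. Each payment passes through $O(1)$ pieces, blocks and bridges. Each of these carries $O(\ell)$ in total, because no vertex is paid for twice. So the payments form a transport of cost $O(\ell\log k)$.

To even out the bills, divide both trees into groups by Lemma~\ref{lem:trees}(a), with $M$ a large constant times $\ell\log^2k$. One time $\theta(Q)$ affects the above bounds for $O(\ell\log k)$ nodes. By the Chernoff bound, with probability $1-O(1/k)$ the following holds for all $i$ and all groups: the average of these bounds over the group exceeds its expectation by at most $1/q$. The root piece adds at most $1/q$ to an average. So the average bill is at most $1-(i-1)/q+4/q$ in a red group, and at most $i/q+5/q$ in a blue group. Sharing bills within the groups is a transport of cost $O(\ell\log^2k)$.

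The two averages sum to $1+10/q\le1+\varepsilon$, and $(1+\varepsilon)^2\le1+3\varepsilon$. By~\eqref{eq:slack}, the set $C_{i,i-1}$ is affordable. For $B_S\cup A$, every red node pays at most $1+2/q$ and every blue node at most $4/q$, and the same conclusion follows.
\end{proofclaim}

\paragraph{Full algorithm.}
We move from $S$ to $X$ as described. Next, every spare agent sends $\eta$ to each vertex outside $X$ that is within distance $\rho$ of it in $G[N(B_S)]$. It serves one vertex per step, in breadth-first order. For small $\eta$, the vertices of $X$ keep value at least $1/2$, and no vertex gains more than $1/2$ in total or has outflow above $1/2$ in a step. A vertex outside $X$ forwards $\eta$ only for the spare agents that have already served it. So these $O(1)$ steps are legal and safe, and they end in a $B_S$-state. Symmetrically, we reach a $B_T$-state from $T$.

By Claims~\ref{cl:extend} and~\ref{cl:exchange}, these two states are joined by $O(q\ell\log^4k)$ safe steps along the chain~\eqref{eq:chain}. Lemma~\ref{lem:round} turns the whole sequence into the desired schedule.

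Every transport, state and flow above is explicit or solves a linear program of polynomial size. We use Claim~\ref{cl:redistribute} only $O(\log k)$ times, so all random choices succeed with probability at least $1/2$. Success can be checked, and we restart after a failure.
\end{proof}

\subsection{Triple Range and Beyond}

The constants in Theorem~\ref{thm:main} grow quickly with $d$ and $\Delta$. When $r\ge3d$, a third of the agents can span each formation, so a single scaffold can cover both. We build it once from $S$ and once from $T$, and redistribute the agents in between. The delicate point is that the scaffold may run through the very agents that are meant to pay for it. A geometric series resolves this.

\begin{theorem}\label{thm:triple}
For every instance and every $r\ge3d$, an $r$-connected schedule of makespan
\[
O\Bigl(\ell^*\Bigl(1+\frac{(d+\Delta)\log k}{r}\Bigr)\Bigr)
\]
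can be computed in expected polynomial time. The hidden constant is absolute.
\end{theorem}

\begin{proof}
Write $\ell=\ell^*$. An unconstrained optimal schedule is $(d+2\ell)$-connected, so we may assume that $r<3\ell$. Let $m=\lceil2000\ell/r\rceil\ge667$ and $w=\lceil10^4m\ln k\rceil$. By Lemma~\ref{lem:few}, we may also assume that $k\ge w$.

\paragraph{Pieces and bridges.}
Add the paths $\pi_a$ to $F_S$ one by one, parents first. Let $\sigma_a$ be the part of $\pi_a$ that is new. It starts at $a$ and has between $1$ and $d$ edges. For the root $a$, let $\sigma_a$ be one edge at $a$. Every $a\in S$ spreads weight $1$ evenly over the edges of $\sigma_a$, so each edge weighs between $1/d$ and $2$. By Lemma~\ref{lem:trees}(b), divide $F_S$ into \emph{red pieces} $P$ with $m\le\wt(P)\le4m$. Each has at most $d\cdot\wt(P)$ edges. Divide $F_T$ into \emph{blue pieces} in the same way.

Independently for every piece $P$, draw a member $a$ of $S$ or $T$, respectively, with probability proportional to the weight that $a$ puts on $P$. Fix a vertex $z_P$ on both $P$ and $\sigma_a$. Shorten the trajectory of $a$ to a path, and call its ends $s_P\in S$ and $t_P\in T$. The \emph{bridge} of $P$ is a spanning tree of the union of this path and $\sigma_a$. It has at most $\ell+d$ edges and maximum degree at most $4$.

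Divide $S$ into \emph{groups} of between $w$ and $2w$ members that are consecutive in a depth-first order of $F_S$, and do the same for $T$. With probability at least $1/2$, all of the following hold.
\begin{enumerate}
\item[(E1)] Every vertex lies in at most $h=O(r+\Delta+\log k)$ bridges.
\item[(E2)] For every group $\Gamma$ of $S$ and each color, the pieces of that color with $s_P\in\Gamma$ weigh at most $1.1|\Gamma|$. The same holds for the groups of $T$ and the vertices $t_P$.
\item[(E3)] There is a flow from $\one_S$ to $\one_T$ that sends at most $w$ along each edge of $F_S$ and of $F_T$, and at most $8m$ along each bridge.
\end{enumerate}
For (E1), the expectation is at most $2(\ell+\Delta+2)/m\le r+\Delta$, and $|V|=O(k^2r)$. For (E2), the expectation is $|\Gamma|$, so each bound fails with probability at most $e^{-w/(1200m)}\le k^{-8}$. For (E3), apply Lemma~\ref{lem:sample} to disjoint copies of $F_S$ and $F_T$, with the draws of the blue pieces as trials.

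\paragraph{Pins and widths.}
In every piece and bridge, choose \emph{pins} by Lemma~\ref{lem:trees}(c). To the pins of a piece $P$ we add its top vertex and $z_P$. To the pins of its bridge we add $s_P$ and $t_P$. A vertex shared by two red pieces is the top vertex of one of them, so the pins of all red pieces are $r$-connected. The same holds for the blue pieces.

Pieces have \emph{width} $\gamma=1/(1000(d+\Delta))$, and bridges have width $\beta=1/(100(r+h))$. The width of an edge is the sum over the pieces and bridges that contain it. The width of a vertex is the sum over its edges. Let $\tau$ be a large constant times $\ell+w/\gamma+m/\beta$, so that $\tau=O(\ell(1+(d+\Delta)\log k/r))$.

\begin{claim}\label{cl:build}
There are $O(\tau)$ $r$-safe steps from $\one_S$ to a state in which all pins are full, every vertex holds at least its width, and only vertices of pieces and bridges have positive value. In each step, every edge carries at most four times its width.
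\end{claim}
\begin{proofclaim}
We first choose a temporary backbone. In the tree on $S$ from Lemma~\ref{lem:voronoi}, repeatedly take a deepest non-root node $a$. Make its parent a \emph{center} with \emph{partner} $a$, and delete this center with its remaining children. Every node is then a center or adjacent to one in that tree. So the centers are $3d$-connected and $2d$-dominate $F_S$. The paths $\pi_a$ of the partners lie in disjoint pairs of cells.

Every $a\in S$ that is not a center gets a \emph{feeder}. This is the tree $\pi_a\cup\sigma_b$ if $a$ is the partner of $b$, and $\sigma_a$ otherwise. Every edge of $F_S$ lies in between one and three feeders. Feeders have width $\gamma$ and no pins.

Feeders, pieces and bridges are the \emph{parts}. We build them in four stages: the feeders starting from their agents, the red pieces from $z_P$, the bridges from $s_P$, and the blue pieces from $z_P$. A part must provide $1$ at each of its pins. For each of its edges, it must also provide its width at those ends that are not in $S$. Even with the feeders, the widths at a vertex sum to at most $5\gamma\Delta+4\beta h<0.2$. The total that a part must provide is at most its \emph{budget}, which we set as follows:
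\begin{align*}
\text{feeder:}\quad&4d\gamma\le0.004,\\
\text{piece }P\text{:}\quad&\wt(P)/3+3+2\gamma d\wt(P)\le0.34\wt(P),\\
\text{bridge of }P\text{:}\quad&(\ell+d)/r+3+2\beta(\ell+d)\le0.01\wt(P).
\end{align*}

What a feeder delivers is paid by its agent. What a piece $P$ or its bridge delivers is shared equally by the group containing $s_P$, with two exceptions. For red pieces, the share of a center is paid by its partner. For bridges and blue pieces, the share of a partner is paid by its center. By (E2), full budgets cost a center at most $2\cdot1.1\cdot0.36$, a partner at most $2\cdot1.1\cdot0.34+0.004$, and any other member of $S$ at most $1.1\cdot0.7+0.004$. Therefore:
\begin{equation}\label{eq:pay}
\text{if every part delivers at most $t$ times its budget, every vertex of $S$ pays at most $0.8t$.}
\end{equation}

During its stage, a part \emph{pledges} its amounts one after another. To \emph{open} an edge $uv$ from $u$, it pledges its width at $u$ and then at $v$, skipping vertices of $S$. A part with pins first pledges its starting pin. It then repeatedly picks a pin that is within distance $r$, in the part, of a completed pin, opens the path to it, and pledges it. Finally, every part opens its remaining edges outwards. In each step, the current pledge grows by a $1/\tau$ fraction of the budget, or by less if that completes it. The next pledge begins in the next step. A part has $O(\ell+md)=O(\ell)$ pledges, so a stage takes $O(\tau)$ steps.

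We maintain two invariants. The value of every vertex is at least the smaller of $1$ and its total pledge. No part has delivered more to a vertex than it has pledged there. By~\eqref{eq:pay}, the second invariant implies that a vertex of $S$ always holds at least $0.2$ more than what was delivered to it.

We compute the deliveries of one step in rounds. In the first round, the parts that have just raised a pledge cover the resulting deficits, each delivering at most its increase. Paying for this can create new deficits, but only at vertices of $S$ with a positive pledge. Such a deficit is at most the undelivered pledge at that vertex. So in the next round it can be covered by parts that have this vertex as a pin, and so on.

Suppose that in one round every part delivers at most $t$ times its budget. By~\eqref{eq:pay}, each new deficit is at most $0.8t$. The number of pins of a part is at most its budget, so in the next round it delivers at most $0.8t$ times its budget. The rounds therefore converge, and every part delivers at most a $5/\tau$ fraction of its budget in the step. In the limit both invariants hold, and no value exceeds $1$.

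A feeder routes its deliveries along its own edges. For the other parts, the payments travel along $F_S$ to $s_P$. For a piece they continue to $z_P$, along $\sigma_{s_P}$ if the piece is red and along its bridge if it is blue. They then follow the edges of the part, using an edge only after the pledge at its tail is complete. An edge of $F_S$ separates the members of at most two groups, and it lies on at most two paths $\sigma_a$ and one partner's path. So the payments load it with $O(w/\tau)\le\gamma$, which we count against a feeder. The remaining load is $O(m/\tau)$ per part, which is at most its width. Hence the outflow of a vertex outside $S$ is at most the widths already pledged there, and the outflow of a vertex of $S$ is less than $0.2$. The step is legal.

In the first two stages, the centers pay nothing and only $F_S$ is used, so the centers are a backbone. Afterwards the completed pins are a backbone, because every new pledge is made within distance $r$ of one of them.
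\end{proofclaim}

\paragraph{Full algorithm.}
We repeat the draws until (E1)--(E3) hold. Claim~\ref{cl:build} leads from $\one_S$ to a state $x$. With the colors exchanged, it leads from $\one_T$ to a state $y$ for the same pins and widths. Add the reversed flows from $\one_S$ to $x$, the flow of (E3), and the flows from $\one_T$ to $y$. The sum leads from $x$ to $y$ and loads every edge with $O(\tau)$ times its width.

We send this flow in $O(\tau)$ equal steps. In every convex combination of $x$ and $y$, all pins are full and every vertex holds at least its width, so these steps are legal and safe. Finally, we reverse the steps from $\one_T$ to $y$. All backbones are explicit, and Lemma~\ref{lem:round} computes the schedule from them.
\end{proof}

No connected schedule is shorter than $\ell^*$. Our theorems therefore approximate the connected problem itself whenever the two formations do not use up the whole range.

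\begin{corollary}\label{cor:approx}
On graphs of bounded degree, the minimum makespan of an $r$-connected schedule between two $d$-connected configurations of anonymous agents can be approximated in expected polynomial time within a factor of
\begin{itemize}
\item $O(\log^5k)$, if $d$ is fixed and $r\ge d+1$;
\item $O(\log k)$, if $r\ge3d$;
\item $O(1)$, if $r\ge3d\log k$.
\end{itemize}
\end{corollary}

\section{Conclusion}

We have measured the time that anonymous agents lose by staying connected. For fixed range and bounded degree, the loss can be a factor of $\Omega(\sqrt k)$ when the formations use the whole range (Theorem~\ref{thm:ladder}), and it is polylogarithmic as soon as one hop is left over (Theorem~\ref{thm:main}). From three times the range onwards, the worst-case loss is $1+\Delta/r$ up to a factor of $O(\log k)$ (Theorems~\ref{thm:theta} and~\ref{thm:triple}).

Several questions remain. We do not know whether any logarithm is necessary, so the price of communication at range $d+1$ may even be constant for fixed $d$ and $\Delta$. For large degrees, Theorem~\ref{thm:theta} shows that a good approximation algorithm would need a stronger lower bound than $\ell^*$. Observation~\ref{obs:cycle} leaves open the case of distinguishable agents that are allowed to swap. Finally, our constants are far too large for direct use. However, Lemma~\ref{lem:round} can complete any proposed sequence of backbones with one flow computation whenever a completion exists, which may also be useful in heuristics.

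\end{document}
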